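# COUNTING FACTORS WHEN THE IDIOSYNCRATIC ERRORS ARE ONLY MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how strong a factor must be before it can be told apart from weakly dependent noise. The errors of an $N\times T$ panel are assumed to have eight moments and to satisfy a $\rho^*$-mixing condition across units and over time. No linear structure is imposed. If a single mixing coefficient is below one, the squared spectral norm of the errors is $O_p(N+T)$, and the Bai–Ng criteria are consistent however $N$ and $T$ grow.

The main result is an exact boundary. It requires $N/T\to c\in(0,\infty)$, mixing at some polynomial rate, and serially uncorrelated errors with a constant cross-sectional covariance matrix whose spectrum is regular. When that matrix is the identity, the worst-case limit of the largest noise eigenvalue over this class is $1+c+3\sqrt{c/2}$, rather than the classical $1+c+2\sqrt c$. Factors independent of the errors can be counted if their strength exceeds $\sqrt2$ times the classical detection threshold. A weaker factor can itself be mixing noise. We obtain the corresponding boundary for every regular spectrum, and a scale-free estimator that comes arbitrarily close to it without knowing the covariance matrix.

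JEL Classification: C13, C33, C38

## 1 Introduction

An approximate factor model divides the comovement in a panel into a few common factors and errors that are only weakly dependent. The number of factors is meaningful to the extent that weak dependence cannot imitate a factor. Bai and Ng (2002) proposed estimating this number by penalized least squares. They sought a theory that allows dependence in both dimensions without a model for it. This paper determines how large a principal component such dependence can produce, and hence which factors can be counted.

The original assumptions do not settle the question. Let $N=T$ and $e_{it}=\varepsilon_{it}+N^{-1/4}u_iv_t$, where the $\varepsilon_{it}$ are standard normal, $u_i$ and $v_t$ are random signs, and all are independent. These errors satisfy Assumption C of Bai and Ng. Yet their squared spectral norm is of order $N^{3/2}$, and the three $PC_p$ criteria all overfit. In the January 2000 version of that paper, the difficulty is hidden by a reversed sign in the proof of Lemma 4. An erratum (Bai and Ng, 2006) restricts the errors further.

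Later work typically assumes that the squared norm is $O_p(N+T)$, or takes the errors to be a linear transformation of independent variables. See Onatski (2010), Ahn and Horenstein (2013), Moon and Weidner (2015, 2017) and Franguridi and Moon (2021). The bound for independent entries is due to Latała (2005). Our first result is that it follows from mixing alone, with no rate of decay.

Our main results concern the exact boundary between factors and noise. For i.i.d. errors with unit variance and $N/T\to c$, the largest noise eigenvalue tends to $1+c+2\sqrt c$ (Yin, Bai and Krishnaiah, 1988). A factor produces a separated eigenvalue once its population eigenvalue exceeds $1+\sqrt c$ (Baik, Ben Arous and Péché, 2005; Bai and Yao, 2012). One might expect the same constants for uncorrelated mixing errors, as happens in the central limit theorem. We show that, over the class of uncorrelated, polynomially mixing errors with eight moments, the constants are instead
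$$1+c+\frac{3}{\sqrt2}\sqrt c\qquad\text{and}\qquad 1+\sqrt{2c}.$$

The reason is that mixing prevents two separated parts of a panel from sharing information. It does not rule out a pattern that can be seen only in the whole panel. A principal component is therefore evidence of a factor only if it is strong enough to be found in each of two halves of the sample. Halving $T$ doubles $c$.

The closest results in random matrix theory have stronger dependence assumptions and a different conclusion. Erdős, Krüger and Schröder (2019) exclude outlying eigenvalues for correlated Hermitian matrices. Their metric condition uses the same mixing coefficient as ours. It requires a decay exponent above 12 and decay of cumulants of every order, and they also assume all moments. Reker (2022) bounds the norm, up to a factor $N^\epsilon$, under cumulant conditions. Under our assumptions outliers can occur, and the problem is to find how far out they can lie. Bun, Bouchaud and Potters (2018) compute eigenvector overlaps between independent samples. We need a related identity for two halves of one dependent sample whose outliers have no known form. Our estimator uses the derivative of a Stieltjes transform, which Qiu, Li and Yao (2023) use in a different selection rule.

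The proofs borrow four devices: random splitting under $\rho^*$-mixing (Bryc and Smoleński, 1993), a barrier defined by a resolvent (Batson, Spielman and Srivastava, 2012), the leave-one-out derivation of the Marchenko–Pastur equation (Silverstein, 1995), and the second moment of a likelihood ratio (see Perry, Wein, Bandeira and Moitra, 2018).

Section 2 gives the assumptions. Section 3 bounds the largest idiosyncratic eigenvalue, and Section 4 estimates the number of factors. Section 5 shows that the boundary cannot be lowered. Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries

Arrange the data as an $N\times T$ matrix
$$X=\Lambda F'+e,$$
where $\Lambda$ is $N\times r$, $F=(F_1,\dots,F_T)'$ is $T\times r$, and $r\ge0$ is fixed. The columns of $e$ are $e_t$. Distributions may change with $(N,T)$. We write $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm, and $\lambda_k(A)$ for the $k$th largest eigenvalue. Let $\ell_1\ge\dots\ge\ell_T$ be the eigenvalues of $X'X/T$.

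Call $(i,t)$ a cell, and let the distance between $(i,t)$ and $(j,s)$ be $\max(|i-j|,|t-s|)$. The interlaced, or $\rho^*$, mixing coefficient is
$$\rho(m)=\sup|\mathrm{corr}(U,V)|.$$
The supremum is over sample sizes, over pairs of sets of cells at distance at least $m$, and over square integrable functions $U$ and $V$ of the errors in the respective sets. The ordering of the units need not be known.

**Assumption A: Factors.** $\Lambda$ is nonrandom, $E\|F_t\|^2\le M$, and $F'F/T\to_p\Sigma_F$, which is positive definite.

**Assumption B: Weak dependence.** $Ee_{it}=0$, $Ee_{it}^8\le M$, and $\rho(m_0)<1$ for some $m_0$.

**Assumption C: Conditions for the exact boundary.**

1. $N/T\to c\in(0,\infty)$.
2. $\rho(m)\le Mm^{-\kappa}$ for some $\kappa\in(0,1]$.
3. $Ee_te_t'=\Omega$ for all $t$, and $Ee_te_s'=0$ for $s\ne t$.
4. The spectral distribution of $\Omega$ converges weakly to $H$, and $\|\Omega\|\to\bar\omega$. For the function
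$$\psi(\xi)=\xi+c\,\xi\int\frac{\omega}{\xi-\omega}\,dH(\omega),\qquad \xi>\bar\omega,$$
there is a $\xi_*>\bar\omega$ such that $\psi'(\xi_*)=1/2$.

Assumption B allows heteroskedasticity and correlation in both dimensions. It holds for stationary Gaussian fields whose spectral density is bounded above and away from zero, and C2 holds if the density is also Hölder continuous. The mixing conditions are preserved by arbitrary nonlinear transformations over a bounded window. Bradley (2005) surveys these coefficients. Assumption C3 permits cross-sectional correlation and nonlinear serial dependence, such as idiosyncratic stochastic volatility.

The function $\psi$ is the familiar map from a population eigenvalue to its sample counterpart. Its derivative
$$\psi'(\xi)=1-c\int\frac{\omega^2}{(\xi-\omega)^2}\,dH(\omega)$$
increases to one. The classical threshold is the point where $\psi'=0$, and ours is the point where $\psi'=1/2$. Condition C4 says that $\Omega$ does not itself contain a factor beyond this point. A root $\xi_*$ exists, for example, whenever $H$ has an atom at $\bar\omega>0$.

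## 3 The largest idiosyncratic eigenvalue

**Theorem 1.** *Under Assumption B, for every $\epsilon>0$ there is a constant $K_\epsilon$, depending only on $\epsilon$, $M$, $m_0$ and $\rho(m_0)$, such that for all $N$ and $T$,*
$$P\big(\|e\|^2>K_\epsilon(N+T)\big)\le\epsilon .$$

This is the order for independent errors, and the coefficients $\rho(m)$ need not tend to zero. The next theorem gives the constant.

**Theorem 2.** *Under Assumptions B and C,*
$$\lambda_1(ee'/T)\le\psi(\xi_*)+o_p(1).$$
*In particular, if $\Omega=\sigma^2I$, then $\xi_*=\sigma^2(1+\sqrt{2c})$ and*
$$\|e\|^2\le\sigma^2\Big(N+T+\frac3{\sqrt2}\sqrt{NT}\Big)+o_p(T).$$

The proof assigns blocks of dates at random to two halves. An identity for moving one block between the halves shows that outlying eigenvectors of one half must overlap those of the other. Mixing forbids this, so neither half has an outlier. A second identity converts this fact into a bound for the whole panel.

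## 4 Estimating the number of factors

Let $V(k)$ be the mean squared residual after fitting $k$ principal components. Theorem 1 gives the conclusion of Bai and Ng's Theorem 2 under a primitive condition.

**Corollary 1.** *Suppose that Assumptions A and B hold, $N,T\to\infty$, $\min(N,T)\,g(N,T)\to\infty$ and, if $r\ge1$, $\lambda_r(\Lambda'\Lambda)/\{Ng(N,T)\}\to\infty$. For any $kmax\ge r$, the minimizer of $V(k)+kg(N,T)$ over $0\le k\le kmax$ equals $r$ with probability tending to one.*

With pervasive factors, the condition on the loadings reduces to $g(N,T)\to0$.

To count factors of bounded strength we must locate $\psi(\xi_*)$ without knowing $\Omega$. For $z>\ell_{kmax+1}$, define
$$D(z)=\frac{\Big(\sum_{j=kmax+1}^T(z-\ell_j)^{-1}\Big)^2}{T\sum_{j=kmax+1}^T(z-\ell_j)^{-2}},$$
and put $D(\ell_{kmax+1})=0$. Zero eigenvalues are included in the sums. At $z=\psi(\xi)$, this ratio estimates $\psi'(\xi)$. For a fixed margin $\eta\in(0,1/2)$, let
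$$\widehat k=\#\{k\le kmax:\ D(\ell_k)>\tfrac12+\eta\}.$$
The rule is invariant to the scale of the data and uses no mixing coefficient. Let $\Sigma=\Lambda\Sigma_F\Lambda'+\Omega$, and let $\xi_\eta$ solve $\psi'(\xi_\eta)=\frac12+\eta$.

**Theorem 3.** *Suppose that Assumptions B and C hold and $r\le kmax=o(T)$.*

*(i) For any factors and loadings, $P(\widehat k\le r)\to1$.*

*(ii) If also Assumption A holds, $F$ is independent of $e$, and $\liminf\lambda_r(\Sigma)>\xi_\eta$, then $P(\widehat k=r)\to1$.*

Strong and weak factors may be present together. Since $\xi_\eta\downarrow\xi_*$ as $\eta\downarrow0$, factors lying any fixed distance above $\xi_*$ can be counted.

## 5 The boundary cannot be lowered

Fix $c$, $H$ and $\bar\omega$ as in Assumption C, and any $\xi\in(\bar\omega,\xi_*)$. Choose $\omega_1,\dots,\omega_N\ge0$ whose empirical distribution tends to $H$ and whose maximum tends to $\bar\omega$. Put
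$$\tau_T=\frac1T\sum_i\frac{\omega_i^2}{(\xi-\omega_i)^2},\qquad \beta_i^2=\frac{\omega_i}{T\tau_T(\xi-\omega_i)},$$
and generate the data by
$$X_{it}=\sqrt{\omega_i}\,(\beta_iu_iv_t+\varepsilon_{it}).\tag{1}$$
Here $u_i$ and $v_t$ are uniform signs, $\varepsilon_{it}$ is standard normal, and all are independent.

**Theorem 4.** *(i) Given $u$, the array (1) is a one-factor model with independent Gaussian errors. It satisfies Assumptions A–C, and $\lambda_1(\Sigma)=\xi$.*

*(ii) Unconditionally, (1) is a zero-factor model satisfying Assumptions B and C with the same $c$, $H$ and $\bar\omega$, and with $\kappa=1/8$. The maximal correlation between any two disjoint sets of its entries is $O(T^{-1/8})$.*

*(iii) No estimator of $r$ is consistent both for the model in (ii) and for every sequence of models in (i). In Theorem 2, $\psi(\xi_*)$ cannot be replaced by a smaller number, for any $(c,H,\bar\omega)$ allowed by Assumption C.*

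Theorems 3 and 4 identify $\xi_*$ as the boundary over this class of errors. Any rule that counts factors down to the classical threshold under independent Gaussian errors must overfit for some mixing errors.

For example, let $N=T$ with unit variances. Under independence, the noise eigenvalues end at $4$, and a factor is visible once its population eigenvalue exceeds $2$. Under mixing, the corresponding numbers are $2+3/\sqrt2\approx4.12$ and $1+\sqrt2\approx2.41$.

## 6 Concluding Remarks

Mixing is enough to justify the usual penalty rates, but it does not justify the constants of independent random matrix theory. Under Assumptions B and C, the cost of leaving the dependence unspecified equals the cost of halving the time dimension.

The exact boundary has two limits of scope. It assumes serially uncorrelated errors, whereas Theorem 1 and Corollary 1 do not. It is also a worst case over a class that includes slow polynomial mixing. It remains exact if $\kappa$ is fixed at any value up to $1/8$. We do not determine it when faster decay is imposed.

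## Appendix

The constants $C<\infty$ and $\gamma>0$ may change from line to line. For random vectors or matrices, write $\mathrm{Cov}(U,V)=E\langle U,V\rangle-\langle EU,EV\rangle$, with the Frobenius inner product, and $\mathrm{Var}\,U=\mathrm{Cov}(U,U)$. We use five standard facts.

**(F1)** If $U$ and $V$ depend on sets of cells at distance at least $m$, then $|\mathrm{Cov}(U,V)|\le\rho(m)(\mathrm{Var}\,U\,\mathrm{Var}\,V)^{1/2}$. This follows from the definition, applied coordinatewise, and Cauchy–Schwarz.

**(F2)** If $y_{it}$ is a centered function of $e_{it}$, then for $j=2,4$,
$$E\Big|\sum y_{it}\Big|^j\le C\Big\{\sum E|y_{it}|^j+\Big(\sum Ey_{it}^2\Big)^{j/2}\Big\}.$$
This is Theorem 2.1 of Utev and Peligrad (2003), applied on each of the $m_0^2$ sublattices of spacing $m_0$.

**(F3)** Let $Z$ be a function of independent variables, and let $Z_i$ be its value after the $i$th is resampled. For $j\ge2$,
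$$E|Z-EZ|^j\le C_jE\Big\{\sum_i(Z-Z_i)^2\Big\}^{j/2}$$
(Boucheron, Bousquet, Lugosi and Massart, 2005, Theorem 2). The case $j=2$ extends to matrices coordinatewise.

**(F4)** A convex, $\delta$-Lipschitz function $Z$ of independent $\{0,1\}$ variables satisfies $P(|Z-EZ|>y)\le C\exp\{-y^2/(C\delta^2)\}$ (Talagrand, 1996).

**(F5)** A polynomial $P$ of degree at most $k$ satisfies $|P(1)|\le11^k\max_{0\le j\le k}|P(j/2k)|$, by Lagrange interpolation.

For a set $S$ of cells, a subscript $S$ means that the errors outside $S$ are replaced by zero.

**Proof of Theorem 1.** By splitting $e$ into $m_0^2$ sublattices, we may assume that any two disjoint sets of cells have maximal correlation at most $\rho<1$. Put $n=N+T$ and
$$W=n^{-1/2}\begin{pmatrix}0&e\\e'&0\end{pmatrix}.$$
Let $K$ be large, and let $\mathcal E$ be the event that $\sum_jW_{ij}^4\le K^4/n$ for every $i$. By (F2) and Chebyshev's inequality, $P(\mathcal E^c)\le C/K^8$. On $\mathcal E$ we have $|W_{ij}|\le Kn^{-1/4}$.

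Put $\phi=K^{-2}$. For a symmetric $n\times n$ matrix $A$, define $z=z(A)>\lambda_1(A)$ by $\mathrm{tr}(z-A)^{-4}=\phi^4n$. Let $G=(z-A)^{-1}$ and $Q=G^2/(\phi^2\sqrt n)$. Then
$$\|Q\|_F=1,\qquad\|G\|\le\phi n^{1/4},\qquad\|G\|_F\le\phi\sqrt n.$$
The function $z$ is 1-Lipschitz in the spectral norm. It is convex because its epigraph is convex. Its gradient $G^5/\mathrm{tr}\,G^5$ has Frobenius norm at most one. Set $\chi=\min(z/K^4,1)$, and let $U_S$ be $\chi Q$ evaluated at $A=W_S$, where $z>\|W_S\|$.

*Step 1: $U_S$ hardly depends on $S$.* Fix $e\in\mathcal E$ and let $S$ be uniformly random. Let $\widetilde A=A+\Delta$ result from changing the membership of one cell. The pair $(A,\widetilde A)$ is exchangeable. Convexity gives $z-\widetilde z\le|\langle\nabla z(A),\Delta\rangle|$. Summing over cells and using exchangeability,
$$\sum E(\widetilde z-z)^2=2\sum E(z-\widetilde z)_+^2\le CK^2n^{-1/2}.\tag{2}$$

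With $B=\Delta-(\widetilde z-z)I$, we have $\widetilde G=(I+\widetilde GB)G$ and $\|\widetilde GB\|\le2K\phi\le1$. Also
$$\widetilde G^2-G^2=\widetilde G^2BG+\widetilde GBG^2.$$
The norms of these two terms have the same distribution, and
$$\|\widetilde GBG^2\|_F\le2\|G\Delta G^2\|_F+2|\widetilde z-z|\,\|G\|\,\|G^2\|_F.$$
By Cauchy–Schwarz in $i$,
$$\sum\|G\Delta G^2\|_F^2\le2\sum_{i,j}W_{ij}^2(G^2)_{ii}(G^4)_{jj}\le2K^2\phi^2\,\mathrm{tr}\,G^4.$$
Together with (2), this gives $\sum E\|\widetilde Q-Q\|_F^2\le CK^2\phi^2$ and $\sum E(\widetilde\chi-\chi)^2\le C/K^6$. Hence $\mathrm{Var}(U_S\mid e)\le C/K^2$ on $\mathcal E$, by (F3). Since $\|U_S\|_F\le1$ and $S^c$ has the same law as $S$,
$$E\|U_S-U_{S^c}\|_F^2\le C/K^2.\tag{3}$$

*Step 2: its mean is small.* Now fix $S$ and put $\bar U=EU_S$. We have $zQ=AQ+G/(\phi^2\sqrt n)$ and $\chi/z\le K^{-4}$. By (F2), $E\|A\bar U\|_F^2\le C\|\bar U\|_F^2$. Therefore
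$$\|\bar U\|_F^2=E\langle\bar U,\chi Q\rangle\le K^{-4}(C+\phi^{-1})\|\bar U\|_F,$$
so $\|\bar U\|_F\le C/K^2$.

*Step 3: conclusion.* For fixed $S$, (F1) gives $E\|U_S-U_{S^c}\|_F^2\ge(1-\rho)\mathrm{Var}\,U_S$. Average over $S$ and use (3) and Step 2 to obtain $E\chi^2=E\|U_S\|_F^2\le C/K^2$. Thus $P(\|W_S\|>K^4)\le C/K^2$. Since $W=W_S+W_{S^c}$, the theorem follows. ∎

**Proof of Corollary 1.** We have $V(k-1)-V(k)=\ell_k/N$. Weyl's inequality and Theorem 1 give $\ell_{r+1}/N\le\|e\|^2/(NT)=o_p(g)$. They also give $\ell_r/(Ng)\to_p\infty$, by Assumption A. ∎

### Truncation and blocks

From now on, Assumptions B and C hold. Let $Y$ have entries
$$Y_{it}=T^{-1/2}\big(e_{it}1\{|e_{it}|\le T^{1/3}\}-Ee_{it}1\{|e_{it}|\le T^{1/3}\}\big).$$
The eighth moments give $\|Y-e/\sqrt T\|\to_p0$. The mixing coefficients do not increase, and $|Y_{it}|\le\delta=2T^{-1/6}$. By (F2), the covariance matrices of $\mathrm{vec}(\sqrt TY)$ and $\mathrm{vec}(e)$ differ by $O(1/T)$ in spectral norm.

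An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-j})$ for every $j$. All such statements are uniform over the nonrandom sets, vectors and matrices involved. Union bounds over polynomially many choices are therefore allowed.

**Lemma 1.** *(i) There is a $K$ such that $P(\|Y_S\|>K)\le C\exp(-T^\gamma)$ for every nonrandom $S$. Consequently $E\|Y_S\|^j\le C^j$ for $j\le\log^2T$.*

*(ii) Let $W=\begin{pmatrix}0&Y\\Y'&0\end{pmatrix}$ and $f(Y)=a'B_0WB_1\cdots WB_k\widetilde a$, where $k\le5\log T$ and $a,\widetilde a,B_j$ are nonrandom with norms at most one. Then $|f-Ef|\le C^kT^{-1/8}$ w.o.p.*

*Proof.* We begin with a consequence of mixing. Suppose that $U$ and $V$ depend on two sets with maximal correlation at most $1/4$. Suppose also that both are within $\eta$ of a variable $\Psi$, outside an event of probability $\epsilon\le1/20$. Put $\alpha(y)=P(\Psi>y)$. For $y\ge\mathrm{med}\,\Psi$, apply the correlation bound to the indicators of $U>y+\eta$ and $V>y+\eta$:
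$$\alpha(y+2\eta)\le\epsilon+(\alpha(y)+\epsilon)^2+\tfrac14(\alpha(y)+\epsilon)\le2\epsilon+0.8\,\alpha(y).$$
Iterating, and treating the lower tail in the same way, gives
$$P(|\Psi-\mathrm{med}\,\Psi|>2j\eta)\le C(\epsilon+0.8^j).\tag{4}$$
Fix $m_1$ with $\rho(m_1)\le1/4$.

(i) It suffices to treat the part $\widetilde Y$ of $Y_S$ on one sublattice of spacing $m_1$. Let $S_1$ be a uniformly random set of cells and $\Psi=E(\|\widetilde Y_{S_1}\|\mid e)$. Jensen's inequality gives $\Psi\ge\|\widetilde Y\|/2$. By (F4), both $\|\widetilde Y_{S_1}\|$ and $\|\widetilde Y_{S_1^c}\|$ are within $\eta=\sqrt\delta$ of $\Psi$, except with probability $C\exp\{-1/(C\delta)\}$. By Fubini's theorem, this also holds for some fixed $S_1$. Theorem 1 then bounds the median of $\Psi$, and (4) with $j=\lfloor1/\eta\rfloor$ gives the tail bound. The moment bound follows because $\|Y_S\|\le CT$.

(ii) Attach independent uniform $[0,1]$ labels to the points of $\mathbb Z^2$. Associate with each cell $x$ the box $x+\{0,\dots,m_1-1\}^2$. Let $S$ contain the cells whose box has all labels at most $\theta$. Let $\widetilde S$ contain those whose box has all labels above $1-\theta$. These sets have the same law, and for $\theta\le1/2$ they are at distance at least $m_1$. Moreover, $\Psi_\theta=E(f(Y_S)\mid e)$ is a polynomial in $\theta$ of degree at most $km_1^2$, with $\Psi_1=f(Y)$.

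Resampling one label changes $W_S$ by a matrix $\Delta$ involving at most $m_1^2$ cells. Expand the change in $f$ by the first and last occurrences of $\Delta$. This gives $k$ terms $u'\Delta v$ and at most $k^2$ terms $u'\Delta B\Delta v$. The vectors $u$ and $v$ do not depend on which label is resampled, and $B$ is a product of matrices $B_j$ and $W_S+\Delta$. We have $\|\Delta\|\le C\delta$ and, summing over labels,
$$\sum(u'\Delta v)^2\le C\delta^2\|u\|^2\|v\|^2,\qquad\sum\|\Delta u\|^2\le C\|Y\|^2\|u\|^2.$$
The sum of squared changes is thus at most $\delta^2\{C(1+\|Y\|+\|Y_S\|)\}^{2k}$.

By (F3), part (i) and Markov's inequality, $f(Y_S)$ and $f(Y_{\widetilde S})$ are within $C^kT^{-1/7}$ of $\Psi_\theta$ w.o.p. Fix the labels by Fubini's theorem, and use (4) with $j=\lceil\log^2T\rceil$. For each $\theta\le1/2$, $\Psi_\theta$ is then within $C^kT^{-1/8}$ of a constant w.o.p. By (F5), so is $\Psi_1$. Since $Ef^2\le C^k$, the constant may be replaced by $Ef$. ∎

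Put $L=\lfloor T^{1/20}\rfloor$ and $m=\lfloor T^{1/40}\rfloor$. A *design* deletes a gap of $m$ consecutive dates out of every $L+m$, starting at any offset. The remaining columns of $Y$ form blocks $Y_s$ of size $N\times L_s$, with $L_s\le L$. A share $O(T^{-1/40})$ of the dates is deleted. For $h\in\mathbb R^T$, let $h_s$ be its restriction to block $s$.

**Lemma 2.** *(i) If $B$ is a function of the blocks other than $s$ and $\|B\|\le1$, then*
$$\|EY_s'BY_s-T^{-1}\mathrm{tr}(\Omega EB)I\|=O(T^{-\gamma}).$$

*(ii) Let $v_s$ be a vector function of block $s$, and let $w$ be a vector of polynomials of degree at most $k$ in the blocks. Write $w(\mathcal A)$ for its value when the blocks outside $\mathcal A$ are set to zero. Suppose that $E\|\sum_{s\in\mathcal A}v_s\|^2\le1$ and $E\|w(\mathcal A)\|^2\le1$ for every subset $\mathcal A$ of a set $\mathcal S$ of blocks. Then*
$$\Big|\sum_{s\in\mathcal S}\mathrm{Cov}\big(v_s,w(\mathcal S\setminus s)\big)\Big|\le2\cdot11^k\rho(m).$$

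*Proof.* (i) Let $x=Y_su$ and $y=Y_sv$ for unit vectors $u$ and $v$. By (F2), their coordinates have fourth moments $O(T^{-2})$. By C3,
$$Ex'(EB)y=(u'v)\,T^{-1}\mathrm{tr}(\Omega EB)+O(1/T).$$
Write $B-EB=B_1+B_2$, where $B_1$ keeps the entries with $|i-j|<h$ and $h=\lceil m^\kappa\rceil\le m$. Since $EB_1=0$, (F1) gives
$$|Ex'B_1y|\le C\rho(m)(hN/T^2)^{1/2}\sqrt N\le C\rho(m)\sqrt h.$$

The matrix $B_1$ is an integral of diagonal unitary conjugates of $B-EB$ against the Dirichlet kernel. Hence $\|B_2\|\le C\log h$. The centered variable $x_i$ and the variable $(B_2y)_i$ depend on cells at distance at least $h$. Summing (F1) over $i$ gives $|Ex'B_2y|\le C\rho(h)\log h$. Both bounds are $O(T^{-\gamma})$.

(ii) Let $\mathcal A$ contain each block of $\mathcal S$ independently with probability $\theta$. Then
$$P(\theta)=\sum_sE_{\mathcal A}\mathrm{Cov}\big(v_s,w(\mathcal A\setminus s)\big)$$
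is a polynomial of degree at most $k$, and $P(1)$ is the sum to be bounded. By (F1),
$$(1-\theta)|P(\theta)|=\Big|E_{\mathcal A}\mathrm{Cov}\Big(\sum_{s\in\mathcal S\setminus\mathcal A}v_s,\ w(\mathcal A)\Big)\Big|\le\rho(m).$$
Now apply (F5). ∎

### Resolvent approximations

For $\pi\in\{1/2,1\}$, put
$$\psi_\pi(\xi)=\psi(\xi)-(1-\pi)\xi,\qquad b_\pi=\inf_{\xi>\bar\omega}\psi_\pi(\xi).$$
The function $\psi_\pi$ is strictly convex. For $z>b_\pi$, let $\xi(z)$ be the solution of $\psi_\pi(\xi)=z$ at which $\psi_\pi'>0$. When $\pi=1/2$, we have $\xi(z)\downarrow\xi_*$ as $z\downarrow b_{1/2}$.

Consider the equations
$$\Gamma(z)=\Big(z-\frac{\pi\Omega}{1-q(z)}\Big)^{-1},\qquad q(z)=T^{-1}\mathrm{tr}\,\Omega\Gamma(z).\tag{5}$$
Iteration from $q=0$ produces power series in $1/z$. Each coefficient is nonnegative, or positive semidefinite, and increases until it stabilizes. Let $q$ and $\Gamma$ be the resulting series.

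For real $z>b_\pi$ and large $T$, let $\xi_T$ be the largest root of $\pi\xi+\xi T^{-1}\mathrm{tr}\,\Omega(\xi-\Omega)^{-1}=z$. Then $\xi_T\to\xi(z)$. The substitution $\xi=z(1-q)/\pi$ turns (5) into this equation, and the iteration increases to the smallest solution $q$. Thus the series converge at $z$, with
$$q(z)=1-\pi\xi_T/z,\qquad\Gamma(z)=(\xi_T/z)(\xi_T-\Omega)^{-1}.\tag{6}$$

Call $\sigma(z)=\sum_k\sigma_kz^{-k-1}$ *admissible* if, for each $x>b_\pi$, $|\sigma_k|\le C_xx^k$ for all $k$ and all large $T$. Define
$$p(z,w)=T^{-1}\mathrm{tr}\,\Omega\Gamma(w)\Gamma(z).$$
By (6), the series $q$, $a'\Gamma a$ for bounded $a$, and $p(\cdot,w)$ for $|w|>b_\pi$ are admissible. They remain so after division by $1-q$. The coefficients of $q$ and $p$ converge as $T\to\infty$, so these functions converge locally uniformly on $|z|,|w|>b_\pi$. In limiting identities, the same letters denote their limits.

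**Lemma 3.** *Let $0\le A\le K^2I$ and $\|V\|\le C$. Suppose that $V'(z-A)^{-1}V=\sigma(z)I+O(T^{-\gamma})$ uniformly on a circle $|z|=K_0>K^2$, where $\sigma$ is admissible and $K_0>b_\pi$. Then, for every $x>b_\pi$, there is a $\gamma'>0$ with $\|1\{A>x\}V\|=O(T^{-\gamma'})$. For each fixed $k$,*
$$V'A^k1\{A\le x\}V=\sigma_kI+o(1).$$

*Proof.* Cauchy's formula gives $V'A^kV=\sigma_kI+O(K_0^kT^{-\gamma})$. For $b_\pi<y<x$, it follows that
$$\|1\{A>x\}V\|^2\le C(y/x)^k+C(K_0/x)^kT^{-\gamma}.$$
Take $k$ to be a small multiple of $\log T$. The second claim follows from the first. ∎

**Lemma 4.** *Let $\mathcal S$ be a nonrandom set of blocks containing a share $\pi+O(T^{-1/40})$ of the dates. Put $R=\sum_{s\in\mathcal S}Y_sY_s'$ and $G(z)=(z-R)^{-1}$. For a sufficiently large constant $K_0$, the following hold w.o.p., uniformly in $K_0\le|z|,|w|\le2K_0$. The sign $\approx$ means an error $O(T^{-\gamma})$ in spectral norm.*

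*(a) $Y_s'G(z)Y_s\approx q(z)I$ for $s\notin\mathcal S$.*

*(b) For nonrandom unit vectors $a,\widetilde a\in\mathbb R^N$, and nonrandom unit vectors $f,\widetilde f\in\mathbb R^T$ supported on the dates of $\mathcal S$,*
$$a'G\widetilde a\approx a'\Gamma\widetilde a,\qquad a'GYf\approx0,\qquad f'Y'GY\widetilde f\approx\frac q{1-q}f'\widetilde f.$$

*(c) Let $\pi=1/2$, and let $\widetilde G$ be the resolvent for a second such set, disjoint from $\mathcal S$. For $s$ outside both sets, $Y_s'\widetilde G(w)G(z)Y_s\approx p(z,w)I$.*

*Proof.* If $\|Y\|\le K$ and $K_0$ is large, $G$ is within $T^{-2}$ of $\sum_{k\le\log T}R^kz^{-k-1}$. We make this replacement whenever we take expectations. Lemmas 1(ii) and 2(ii) then apply term by term, since their factors $C^k$ are summable against $K_0^{-k}$. To apply Lemma 2(i), we insert the indicator that the blocks involved have joint norm at most $K$. Its effect is negligible by Lemma 1(i). A polynomially fine net gives uniformity in $z$ and $w$.

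By Lemma 1(ii) and $LT^{-1/8}=O(T^{-\gamma})$, each quantity in the lemma is $\approx$ its mean. It remains to compute the means.

Put $\bar q=T^{-1}\mathrm{tr}(\Omega EG)$. Let $G_s$ be the resolvent with block $s$ omitted. As $G-G_s$ has rank at most $L$, Lemmas 1(ii) and 2(i) give $Q_s:=Y_s'G_sY_s\approx\bar qI$. For $s\in\mathcal S$, the resolvent identity gives
$$G_sY_s=GY_s(I-Q_s).\tag{7}$$
Hence, for bounded and possibly random vectors $a$ and $h$, with $h$ supported on $\mathcal S$,
$$(1-\bar q)\,a'GYh\approx\sum_{s\in\mathcal S}a'G_sY_sh_s.\tag{8}$$

Take $h_s=Y_s'\widetilde a$ and apply Lemma 2(ii) with $v_s=Y_sY_s'\widetilde a$. The mean of the right side of (8) is
$$\approx\sum_s(L_s/T)\,a'(EG_s)\Omega\widetilde a\approx\pi a'(EG)\Omega\widetilde a.$$
The last step uses $\|(G-G_s)a\|\le C\|Y_s'Ga\|$ and $\sum_s\|Y_s'Ga\|^2\le C$. Thus
$$(1-\bar q)(zEG-I)\approx\pi(EG)\Omega.$$
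For large $K_0$, the scalar map defined by (5) is a contraction on $|q|\le1/2$. Therefore $\bar q\approx q$ and $EG\approx\Gamma$. This proves (a) and the first claim in (b).

Next take $h=f$ in (8). Lemma 2(ii), with the centered vectors $v_s=Y_sf_s$, gives the second claim in (b). For the third, take $a=Yf$ and $h=\widetilde f$. The right side of (8) becomes
$$\sum_sf_s'Q_s\widetilde f_s+\sum_s(Yf-Y_sf_s)'G_sY_s\widetilde f_s.$$
The first sum is $\approx qf'\widetilde f$. The second has mean $\approx0$ by Lemma 2(ii).

Finally, (F1) gives $T^{-1}E\,\mathrm{tr}(\Omega\widetilde GG)\approx T^{-1}\mathrm{tr}(\Omega\,E\widetilde G\,EG)$. Together with Lemma 2(i), this proves (c). ∎

### A random half has no outliers

Let $d_s\in\{0,1\}$ be independent fair coins, independent of $e$, and put
$$R_1=\sum_sd_sY_sY_s',\qquad R_2=\sum_s(1-d_s)Y_sY_s'.$$
In this part $\pi=1/2$ and $b=b_{1/2}$. By Hoeffding's inequality, w.o.p. both halves meet the share condition of Lemma 4. We apply that lemma conditionally on the coins.

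**Lemma 5.** $\lambda_1(R_1)\le b+o_p(1)$.

*Proof.* Let $n(x)$ be the expected number of eigenvalues of $R_1$ above $x$. If the lemma fails, then $n(b+2\eta)\ge\eta$ along a subsequence, for some $\eta>0$. We pass to further subsequences as needed. All quantities whose expectations are taken below are polynomially bounded. We may therefore ignore the complements of events that hold w.o.p.

*Step 1: choice of a level.* Let $A_s$ and $B_s$ be $R_1$ and $R_2$ with block $s$ omitted. By C2 and Lemmas 3 and 4(a), there is a fixed $\gamma_1>0$ such that
$$\rho(m)\le CT^{-\gamma_1},\qquad\max_s\|1\{A_s>b+\eta\}Y_s\|^2\le CT^{-\gamma_1}\quad\text{w.o.p.}\tag{9}$$
Divide $[b+\eta,b+2\eta]$ into $\lceil2/\gamma_1\rceil$ equal intervals. Since $n(b+\eta)\le N$, one of them, $[x,x_2]$, satisfies $n(x)\le CT^{\gamma_1/2}n(x_2)$. We may take it to be the same interval for all $T$.

Let $x_1$ be its midpoint. Choose a smooth $\chi:\mathbb R\to[0,1]$ that is zero below $x_1$ and one above $x_2$, and put $\nu_T=E\,\mathrm{tr}\,\chi(R_1)$. Then
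$$\nu_T\ge\eta,\qquad T^{-\gamma_1}n(x)=o(\nu_T).\tag{10}$$
Define probability measures $\mu_T$ on pairs $(\lambda,y)$ by
$$\int h_1(\lambda)h_2(y)\,d\mu_T=\nu_T^{-1}E\,\mathrm{tr}\big[(\chi h_1)(R_1)\,h_2(R_2)\big].$$
Along a subsequence they converge to a probability measure $\mu$ on $[x_1,K^2]\times[0,K^2]$.

*Step 2: mixing implies $\mu(y>x)=0$.* Let $P=1\{R_2>x\}$. Lemmas 3 and 4(b) give $\|E(P\mid d)\|=o(1)$, uniformly over coins that meet the share condition. Apply (F1) given the coins, and then average:
$$E\,\mathrm{tr}[\chi(R_1)P]\le o(1)\nu_T+\rho(m)n(x)+o(1)=o(\nu_T).$$
The claim follows because $\{y>x\}$ is open.

*Step 3: the effect of one block.* Fix $s$, and write $V=Y_s$, $A=A_s$ and $A^+=A+VV'$. Fix a real $w\in[-2K_0,-K_0]$. We consider two choices:
$$(Z,\zeta)=(V,\ q)\qquad\text{and}\qquad(Z,\zeta)=\big((w-B_s)^{-1}V,\ p(\cdot,w)\big).$$
In both cases, Lemma 4 and (7) give
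$$V'(z-A)^{-1}V\approx q(z)I,\qquad Z'(z-A^+)^{-1}V\approx\frac{\zeta(z)}{1-q(z)}I.\tag{11}$$

Let $\varphi=\chi h$, where $h$ is smooth with compact support. Let $\varphi[\lambda,y]=(\varphi(\lambda)-\varphi(y))/(\lambda-y)$, extended continuously to the diagonal. If $P_\lambda^+$ and $P_y$ are the spectral projections of $A^+$ and $A$, then $P_\lambda^+VV'P_y=(\lambda-y)P_\lambda^+P_y$. Hence
$$\mathrm{tr}\,Z'\{\varphi(A^+)-\varphi(A)\}V=\sum_{\lambda,y}\varphi[\lambda,y]\,\mathrm{tr}\big(Z'P_\lambda^+V\cdot V'P_yV\big).\tag{12}$$
Terms with $\lambda,y\le x$ vanish. There are three other regions, and the following estimates are uniform in $s$.

For $\lambda>x\ge y$, use $\varphi[\lambda,y]=\sum_k\varphi(\lambda)\lambda^{-k-1}y^k$. This series converges geometrically with ratio at most $x/x_1$. By Lemma 3 and (11), the contribution is
$$\mathrm{tr}\,Z'(\varphi q)(A^+)V+o(1)\,\|\chi^{1/2}(A^+)Z\|_F\,\|\chi^{1/2}(A^+)V\|_F.$$

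For $y>x\ge\lambda$, expand in $\lambda/y$ instead. Lemma 3, applied to (11) with $Z=V$, gives $\|1\{A^+>x\}V\|=o(1)$. By Cauchy's formula, $Z'(A^+)^k1\{A^+\le x\}V$ is therefore within $o(1)$ of $I$ times the $k$th coefficient of $\zeta/(1-q)$. The contribution is
$$\mathrm{tr}\,V'\Big(\frac{\varphi\zeta}{1-q}\Big)(A)V+o(1)\,\|\chi^{1/2}(A)V\|_F^2.$$

For $\lambda,y>x$, note that $\varphi[\lambda,y]$ is smooth. On $[0,K^2]^2$ it is therefore an absolutely convergent Fourier integral of products $\exp(\mathrm it_1\lambda)\exp(\mathrm it_2y)$. By (9), the contribution is at most
$$CT^{-\gamma_1}\|1\{A^+>x\}Z\|_F\,\|1\{A^+>x\}V\|_F.$$

Calling the sum of the three errors $\epsilon_s$, we obtain
$$\mathrm{tr}\,Z'\big(\varphi(1-q)\big)(A^+)V=\mathrm{tr}\,Z'\varphi(A)V+\mathrm{tr}\,V'\Big(\frac{\varphi\zeta}{1-q}\Big)(A)V+\epsilon_s.\tag{13}$$

*Step 4: summing over blocks.* None of $A$, $A^+$, $V$ and $Z$ depends on $d_s$. Inside expectations we may thus multiply terms involving $A^+$ by $2d_s$, and terms involving $A$ by $2(1-d_s)$.

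If $d_s=1$, then $A^+=R_1$ and $B_s=R_2$. If $d_s=0$, then $A=R_1$, and (7) gives
$$(w-B_s)^{-1}Y_s=(w-R_2)^{-1}Y_s\{(1-q(w))I+o(1)\}.$$
For every matrix $B$ we have $\sum_s\|BY_s\|_F^2\le K^2\|B\|_F^2$. The expected errors therefore sum to $o(\nu_T)+CT^{-\gamma_1}n(x)$, which is $o(\nu_T)$ by (10).

Sum (13) over $s$, take expectations, divide by $2\nu_T$, and pass to the limit. Since $h$ is arbitrary, the two choices of $Z$ give, for $\mu$-almost every $\lambda$,
$$E_\mu(y\mid\lambda)=\lambda(1-q(\lambda))^2,\tag{14}$$
$$\lambda(1-q(\lambda))\,\sigma(w)=(1-q(w))(w\sigma(w)-1)+\frac{p(\lambda,w)}{1-q(\lambda)}E_\mu(y\mid\lambda),\tag{15}$$
where $\sigma(w)=E_\mu\{(w-y)^{-1}\mid\lambda\}$.

*Step 5: contradiction.* Choose $\lambda\ge x_1$ for which (14) holds, (15) holds at every rational $w\in[-2K_0,-K_0]$, and the conditional law of $y$ is supported on $[0,x]$. Step 2 permits the last requirement. Both sides of (15) are then analytic on $|w|>x$, so the identity holds at $w=\lambda$. There the terms in $\sigma$ cancel. Using (14) and $q(\lambda)<1$, we get $\lambda p(\lambda,\lambda)=1$.

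On the other hand, put $\xi=\xi(\lambda)>\xi_*$. By (6),
$$\lambda p(\lambda,\lambda)=\frac{c\,\xi^2}\lambda\int\frac{\omega\,dH(\omega)}{(\xi-\omega)^2}=1-\frac\xi\lambda\Big(\psi'(\xi)-\frac12\Big)<1.$$
This is a contradiction. ∎

**Proof of Theorem 2.** First fix a design and put $R=R_1+R_2$. Suppose that $P\{\lambda_1(R)>\psi(\xi_*)+\eta\}\ge\eta$ along a subsequence. By Lemmas 1, 4 and 5 and Markov's inequality, we can choose realizations of $e$ such that:

- $\|Y\|\le K$ and $\lambda_1(R)\to\ell>\psi(\xi_*)$;
- with probability tending to one over the coins, $\lambda_1(R_1)\le b+o(1)$ and $Y_s'(w-A_s)^{-1}Y_s=q(w)I+o(1)$, uniformly in $s$ and $K_0\le|w|\le2K_0$.

From here on, expectations are over the coins only. Let $u$ be a unit top eigenvector of $R$. Along a further subsequence, $Eu'(w-R_1)^{-1}u$ converges to the Stieltjes transform $\sigma(w)$ of a probability measure on $[0,b]$.

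The number $u'(w-A_s)^{-1}Y_sY_s'u$ does not depend on $d_s$. Its products with $1-d_s$ and with $d_s$ therefore have the same mean. Summing over $s$ and using (7),
$$Eu'(w-R_1)^{-1}R_2u=(1-q(w))\,Eu'(w-R_1)^{-1}R_1u+o(1).$$
Since $R_2u=\lambda_1(R)u-R_1u$, the limit is
$$\ell\,\sigma(w)=(2-q(w))(w\sigma(w)-1).$$
This extends analytically to $|w|>b$. For real $w>b$ we have $\sigma(w)>0$, so (6) gives
$$\ell\le w(2-q(w))=w+\xi(w)/2=\psi(\xi(w)).$$
Letting $w\downarrow b$ gives $\ell\le\psi(\xi_*)$, a contradiction.

It remains to restore the gaps. For any fixed $J$ and large $T$, there are $J$ designs with disjoint gaps. Their matrices satisfy $\sum_{j\le J}R^{(j)}\ge(J-1)YY'$. Hence
$$\lambda_1(YY')\le\frac J{J-1}\psi(\xi_*)+o_p(1),$$
and $J$ is arbitrary. ∎

### The factors

In this part $\pi=1$.

**Lemma 6.** *Suppose also that Assumption A holds and $F$ is independent of $e$. If $\xi>\bar\omega$, $\psi'(\xi)>0$ and $\liminf\lambda_r(\Sigma)>\xi$, then $\ell_r\ge\psi(\xi)-o_p(1)$.*

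*Proof.* Replace $e/\sqrt T$ by $Y$. Set the columns in the gaps of a design to zero, which cannot raise $\ell_r$. By Assumption A, the retained factors still have second moment matrix tending to $\Sigma_F$.

Condition on $F$, and write the retained part of $\Lambda F'/\sqrt T$ as $\widetilde\Lambda f'$, with $f'f=I_r$. The sample second moment matrix is then $A+VV'$, where
$$A=Y(I-ff')Y',\qquad V=\widetilde\Lambda+Yf.$$

Put $z=\psi(\xi)>b_1$ and $\mathcal M=\widetilde\Lambda'\Gamma(z)\widetilde\Lambda+q(z)I$. With probability tending to one, $\lambda_r(\widetilde\Lambda\widetilde\Lambda'+\Omega)>\xi_1$ for a fixed $\xi_1>\xi$. A Schur complement then gives $\widetilde\Lambda'(\xi_1-\Omega)^{-1}\widetilde\Lambda>I$. Since $(\xi_T-\Omega)^{-1}\ge(\xi_1/\xi_T)(\xi_1-\Omega)^{-1}$, equation (6) yields $\mathcal M\ge(1+\eta)I$ for some $\eta>0$.

The identity
$$(w-A)^{-1}=G-GYf(I+f'Y'GYf)^{-1}f'Y'G,\qquad G=G(w),$$
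and Lemma 4(b) give, on $|w|=K_0$,
$$(a+Yfy)'(w-A)^{-1}(a+Yfy)\approx a'\Gamma(w)a+q(w)\|y\|^2.$$
This is uniform over bounded $y\in\mathbb R^r$ and bounded $a$ in the column space of $\Lambda$.

Choose $x\in(b_1,z)$ and a bounded continuous $h$ with $h(\lambda)=(z-\lambda)^{-1}$ on $[0,x]$. Apply Lemma 3 and sum the geometric series. Since $\|\widetilde\Lambda y\|^2+\|y\|^2\le Cy'\mathcal My$, both
$$\widehat{\mathcal M}=V'h(A)V\qquad\text{and}\qquad V'h(A)^2(z-A)V$$
equal $(1+o_p(1))\mathcal M$ as quadratic forms. For $u=h(A)Vy$, it follows that
$$u'(A+VV'-z)u=y'\widehat{\mathcal M}^2y-(1+o_p(1))\,y'\widehat{\mathcal M}y.$$
With probability tending to one this is positive for all $y\ne0$. Hence $\lambda_r(A+VV')>z$. ∎

**Proof of Theorem 3.** With the gap columns of $Y$ set to zero, Lemma 4(b) gives
$$T^{-1}\mathrm{tr}(w-Y'Y)^{-1}=w^{-1}\big(1+T^{-1}\mathrm{tr}\,Y'G(w)Y\big)\to_p\frac1{w(1-q(w))}.$$
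The spectral distribution of $Y'Y$ therefore converges to a law on $[0,b_1]$. By (6), its Stieltjes transform is $1/\xi(z)$ for $z>b_1$. Restoring the gaps and adding the factors are changes of rank $o(T)$, and undoing the truncation is a change of vanishing norm. So $\{\ell_j:j>kmax\}$ has the same limiting distribution.

By Weyl's inequality and Theorem 2,
$$\ell_{kmax+1}\le\ell_{r+1}\le\psi(\xi_*)+o_p(1).$$
Fix $\xi>\xi_*$ and $z=\psi(\xi)$. The two sums in $D(z)$, divided by $T$, then converge to $1/\xi$ and $1/\{\xi^2\psi'(\xi)\}$. Thus
$$D(\psi(\xi))\to_p\psi'(\xi).$$
Also, $D$ is nondecreasing. Indeed, with $S_k=\sum_{j>kmax}(z-\ell_j)^{-k}$, its derivative has the sign of $S_1S_3-S_2^2\ge0$.

For (i), choose $\xi\in(\xi_*,\xi_\eta)$. With probability tending to one, $D(\ell_k)\le D(\psi(\xi))<\frac12+\eta$ for all $r<k\le kmax$.

For (ii), choose $\xi_\eta<\xi<\xi_1<\liminf\lambda_r(\Sigma)$. Lemma 6, applied at $\xi_1$, gives $\ell_r>\psi(\xi)$ with probability tending to one. Hence, with probability tending to one, $D(\ell_k)\ge D(\psi(\xi))>\frac12+\eta$ for all $k\le r$. ∎

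**Proof of Theorem 4.** (i) The loadings are $\sqrt{\omega_i}\beta_iu_i$ and the factor is $v_t$. By construction $\sum_i\omega_i\beta_i^2/(\xi-\omega_i)=1$, which says that $\lambda_1(\Sigma)=\xi$. The other claims are immediate.

(ii) The entries are centered and uncorrelated, with bounded eighth moments. Their variances are $\omega_i(1+\beta_i^2)$, where $\max_i\beta_i^2=O(1/T)$. Only mixing remains to be checked. Because $\xi<\xi_*$,
$$\sum_{i,t}\beta_i^4=\frac1{\tau_T}\to\frac1{1-\psi'(\xi)}<2.$$
Of any two disjoint sets of cells, one, say $S$, therefore satisfies $\sum_{(i,t)\in S}\beta_i^4\le\vartheta$, for a fixed $\vartheta<1$ and all large $T$. The entries in the two sets are independent given $(u,v)$. Their maximal correlation is thus at most the maximal correlation $\rho_S$ between $X_S$ and $(u,v)$.

The operator $h\mapsto E\{E(h\mid X_S)\mid u,v\}$ commutes with every sign change of the coordinates of $u$ and $v$. It is therefore diagonalized by the characters $\chi(u,v)=\prod_{i\in I}u_i\prod_{t\in J}v_t$, and
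$$\rho_S^2=\max_{\chi\ne1}E\{E(\chi\mid X_S)^2\}.$$

Let $\mathcal L_{u,v}$ be the likelihood ratio of $X_S$ given $(u,v)$ against the pure Gaussian model, and let $E_0$ denote expectation under that model. Put $B_{it}=\beta_i^21\{(i,t)\in S\}$, so that $\|B\|_F^2\le\vartheta$. Then
$$E\{E(\chi\mid X_S)^2\}\le E|E(\chi\mid X_S)|=E_0\big|E_{u,v}\chi\mathcal L_{u,v}\big|\le\big\{E\,\chi\exp(u'Bv)\big\}^{1/2}.$$
The last step uses Cauchy–Schwarz and $E_0\mathcal L_{u,v}\mathcal L_{\widetilde u,\widetilde v}=\exp\big(\sum B_{it}u_i\widetilde u_iv_t\widetilde v_t\big)$.

Suppose that $\chi$ contains $u_i$. Average over $u_i$ and use $|\sinh y|\le|y|\cosh y$ to obtain
$$E\,\chi\exp(u'Bv)\le E\,|(Bv)_i|\exp(u'Bv).$$
Choose $\alpha>1$ with $\alpha^2\vartheta<1$. The moments of signs are dominated by those of standard normal variables, so
$$E\exp(\alpha u'Bv)\le\det(I-\alpha^2B'B)^{-1/2}\le(1-\alpha^2\vartheta)^{-1/2}.$$
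By Khintchine's inequality, every fixed $L^j$ norm of $(Bv)_i$ is $O(T^{-1/2})$. Hölder's inequality now gives $E\,\chi\exp(u'Bv)=O(T^{-1/2})$. The same argument applies if $\chi$ contains some $v_t$. Hence $\rho_S=O(T^{-1/8})$, uniformly in $S$. Distances within the panel are $O(T)$, so $\rho(m)\le Cm^{-1/8}$.

(iii) The probability that an estimator equals zero in model (ii) is the average over $u$ of the same probability in model (i). If the former tends to one, so does the latter along some nonrandom sequence of vectors $u$. The estimator is inconsistent along that sequence.

Finally, take $\xi<\xi_*$ close enough to $\xi_*$ that $\psi'(\xi)>0$. The law of the eigenvalues of (1) does not depend on $u$. Lemma 6, applied to model (i) at points increasing to $\xi$, gives $\ell_1\ge\psi(\xi)-o_p(1)$. In model (ii), $\ell_1$ is the largest idiosyncratic eigenvalue. Letting $\xi\uparrow\xi_*$ completes the proof. ∎
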